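# A Short Consistency Proof for Neural Network Estimates of the Conditional Mean of Unbounded, Exponentially Mixing Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the main theorem of Diagne [2002]: least squares fitting of networks with one hidden layer consistently estimates the conditional mean of an unbounded stationary time series. As there, the α-mixing coefficients decrease exponentially, the activation function is bounded and Lipschitz, the weights are constrained, and the conditional mean lies in the $L^2$-closure of the networks. The proof needs only a second moment of the response and a first moment of the input in place of exponential tails. It also weakens the condition on network growth.

## Introduction

Feed-forward artificial neural networks (ANN) are a standard non-parametric tool for estimating expected returns and volatilities, and through them the Value-at-Risk. White [1990] proved that least squares network estimates of a conditional mean are consistent when the data are bounded. Financial returns are not bounded, and Diagne [2002] extended the result to exponentially α-mixing processes whose tails decay like $\exp(-a_1x^a)$. This is Theorem 1.4.2.1, the main theorem of his thesis; see also Franke and Diagne [2006].

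The proof in the thesis rests on:

- an abstract consistency theorem for sieves, from White and Wooldridge [1991];
- a Bernstein inequality for unbounded mixing variables, deduced from one of Bosq;
- a uniform deviation theorem with a truncation of the inputs;
- an entropy bound for the whole class of networks.

The shortest alternative I know combines the truncation and covering scheme for independent data (Lugosi and Zeger [1995]) with the Bernstein inequality of Merlevède, Peligrad and Rio [2009]. That route still covers the whole network class, and it imports an inequality with a long proof. The results of Brown [2024] and Wu [2026] on deep networks assume β-mixing, a stronger condition, and do not contain the theorem.

The proof below uses none of these tools. The squared loss is quadratic in the output weights, so it suffices to control products of **two** neurons, however wide the network is. A grid of polynomial size approximates these products. For so few functions, an elementary martingale estimate handles the dependence.

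The individual devices are known. Bounding a quadratic risk over an $\ell^1$-ball by the largest error in a Gram matrix is the argument of Greenshtein and Ritov [2004] for linear predictors. Bartlett [1998] showed that the size of the weights can matter more than their number. Lemma 3.1 is a variant of the inequality of Jiang [2009], and its use of martingales along arithmetic progressions appears in Agarwal and Duchi [2013]. Its two steps reprove the covariance bound of Ibragimov [1962] and the exponential bound of Hoeffding [1963] and Azuma [1967]. The contribution here is to combine these devices into a complete proof that cites no earlier result.

Section 1 states Diagne's theorem. Section 2 derives a stronger statement, using one lemma that is proved in Section 3. Section 4 applies the result to the conditional volatility.

## Frequently Used Notation

| Symbol | Meaning |
|---|---|
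| $Y_t=(S_t,Z_{t-1})$ | Return and explanatory variables, with values in $\mathbb R\times\mathbb R^r$ |
| $\mu$, $\lVert\cdot\rVert$ | Law of $Z_{t-1}$, norm of $L^2(\mu)$ |
| $m(z)$ | Conditional mean $E(S_t\mid Z_{t-1}=z)$ |
| $\lvert z\rvert_1$ | $\sum_i\lvert z_i\rvert$ |
| $Pf$, $P_nf$ | $Ef(Y_1)$ and $\frac1n\sum_{t=1}^nf(Y_t)$ |
| $\nu_n f$ | $P_nf-Pf$ |
| $\mathcal F_t$ | $\sigma(Y_1,\dots,Y_t)$, trivial for $t\le0$ |

## 1 Non-parametric Regression Using Artificial Neural Networks

### 1.1 Definition: Mixing Coefficients

For $k\ge1$, let $\alpha(k)$ be the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over all $t$, all $A\in\mathcal F_t$ and all $B\in\sigma(Y_s:s\ge t+k)$.

### 1.2 Definition: The ANN Estimate

For $\gamma\in\mathbb R^{r+1}$ put $\psi_\gamma(z)=\Psi(\gamma_0+\gamma_1z_1+\dots+\gamma_rz_r)$, where $\Psi$ is the activation function. Let $\Theta_n=ANN(\Psi,q_n,\Delta_n)$ consist of the functions

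$$
\theta=\beta_0+\sum_{j=1}^{q_n}\beta_j\psi_{\gamma_j}
\quad\text{with}\quad
\sum_{j=0}^{q_n}|\beta_j|\le\Delta_n,\qquad \sum_{j=1}^{q_n}|\gamma_j|_1\le q_n\Delta_n .
$$

Let $\Theta$ be the closure of $\bigcup_n\Theta_n$ in $L^2(\mu)$. The estimate $\hat\theta_n$ is any minimizer of $\sum_{t=1}^n[S_t-\theta(Z_{t-1})]^2$ over $\Theta_n$.

We work under three assumptions.

- **(A1)** $(Y_t)$ is strictly stationary, and $\alpha(k)\le c_0e^{-c_1k}$ for some $c_0,c_1>0$.
- **(A2)** $|\Psi|\le1$ and $|\Psi(u)-\Psi(v)|\le L|u-v|$ for all real $u,v$.
- **(A3)** $ES_1^2<\infty$ and $E|Z_0|_1<\infty$.

A minimizer exists, since the criterion is continuous on a compact set of weights. As in the thesis, we take $\hat\theta_n$ measurable. Nothing depends on this choice: the error of every minimizer is bounded below in the text by one measurable random variable, so the results hold for any choice with outer expectations.

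### 1.3 Theorem (Diagne [2002], Theorem 1.4.2.1)

*Assume (A1) and (A2). Let the laws of $S_t$ and $Z_t$ be absolutely continuous and satisfy, for positive constants $a_0,a_1,a,b_0,b_1,\tau$ and all $x\ge0$,*

$$
\Pr(|S_t|>x)\le a_0e^{-a_1x^a},\qquad \Pr(|Z_t|_1>x)\le b_0e^{-b_1x^\tau}. \tag{1.1}
$$

*Suppose that $m\in\Theta$ and*

$$
q_n,\Delta_n\to\infty,\qquad \Delta_n=o(n^{1/4}),\qquad q_n\Delta_n^2\log n=o\big(\min(\sqrt n,\Delta_n^{2+a})\big). \tag{1.2}
$$

*Then $\int(\hat\theta_n-m)^2\,d\mu\to0$ in probability.*

The minus signs in (1.1) are missing from the printed statement. They appear in formulas (1.161) and (1.170) of its proof. The choice of norm on $\mathbb R^r$ affects only $b_1$.

## 2 Consistency of the ANN Estimate for Unbounded Processes

### 2.1 Bounding the Estimation Error

Assume (A1)–(A3). Fix $n\ge2$, write $q=q_n$ and $\Delta=\Delta_n$, and suppose $q,\Delta\ge1$.

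**a) The least squares inequality.** Put $\ell_\theta(s,z)=\theta(z)^2-2s\,\theta(z)$. Then $\hat\theta_n$ minimizes $P_n\ell_\theta$ over $\Theta_n$. Conditioning on $Z_0$ gives $P\ell_\theta=\|\theta-m\|^2-\|m\|^2$, where $m\in L^2(\mu)$ by (A3). Hence

$$
\|\hat\theta_n-m\|^2\le\inf_{\theta\in\Theta_n}\|\theta-m\|^2+2\sup_{\theta\in\Theta_n}|\nu_n\ell_\theta|. \tag{2.1}
$$

**b) Reduction to two neurons.** We treat the truncated response as one more neuron. Put

$$
h_*(s)=\frac s\Delta\,1_{\{|s|\le\Delta\}},\qquad T(s)=s^2\,1_{\{|s|>\Delta\}},
$$

$$
H=\{1,h_*\}\cup\{\psi_\gamma:\gamma\in[-q\Delta,q\Delta]^{r+1}\}.
$$

All members of $H$, viewed as functions of $(s,z)$, are bounded by $1$ in absolute value. For $\theta\in\Theta_n$,

$$
\ell_\theta=\theta\cdot(\theta-2\Delta h_*)-2\theta\, s\,1_{\{|s|>\Delta\}}.
$$

The factors $\theta$ and $\theta-2\Delta h_*$ are linear combinations of members of $H$, with absolute coefficients summing to at most $\Delta$ and $3\Delta$ respectively. The last term is at most $2T$ in absolute value, because $|\theta|\le\Delta$. Multiplying out the product gives

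$$
\sup_{\theta\in\Theta_n}|\nu_n\ell_\theta|\le3\Delta^2\sup_{g,h\in H}|\nu_n(gh)|+2(P_n+P)T. \tag{2.2}
$$

**c) Rounding the weights.** Let $H_0\subset H$ consist of $1$, $h_*$ and those $\psi_\gamma$ whose weights lie in $[-q\Delta,q\Delta]\cap n^{-1}\mathbb Z$. Then

$$
N:=(\#H_0)^2\le\big(2+(2nq\Delta+1)^{r+1}\big)^2\le(5nq\Delta)^{2r+2}.
$$

Put $w(z)=L(1+|z|_1)$. Rounding each coordinate of $\gamma$ towards zero to a multiple of $1/n$ changes $\psi_\gamma$ by at most $w/n$. It therefore changes a product $gh$ by at most $2w/n$, so

$$
\sup_{g,h\in H}|\nu_n(gh)|\le\max_{g,h\in H_0}|\nu_n(gh)|+\frac2n(P_n+P)w. \tag{2.3}
$$

Now apply Lemma 3.1 to these at most $N$ products, with $k=\lceil c_1^{-1}\log(nN)\rceil$. Then $N\alpha(k)\le c_0/n$, and both $k$ and $\log(2N)$ are at most a constant times $\log(nq\Delta)$. The right side of (2.3) thus has expectation at most

$$
\sqrt{\frac{8k\log(2N)}n}+\frac{4c_0+4Pw}{n}\le C'\,\frac{\log(nq\Delta)}{\sqrt n},
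$$

where $C'$ depends only on $c_0,c_1,r,L$ and $E|Z_0|_1$. Inserting (2.3) and (2.2) into (2.1) and taking expectations proves part (i) of the following theorem, with $C=6C'$.

### 2.2 Theorem

*Assume (A1)–(A3).*

*(i) There is a constant $C$, depending only on $c_0,c_1,r,L$ and $E|Z_0|_1$, such that whenever $n\ge2$ and $q_n,\Delta_n\ge1$,*

$$
E\|\hat\theta_n-m\|^2\le\inf_{\theta\in\Theta_n}\|\theta-m\|^2+C\,\frac{\Delta_n^2\log(nq_n\Delta_n)}{\sqrt n}+8E\big(S_1^2\,1_{\{|S_1|>\Delta_n\}}\big). \tag{2.4}
$$

*(ii) If moreover $m\in\Theta$ and*

$$
q_n,\Delta_n\to\infty,\qquad \Delta_n^2\log(nq_n\Delta_n)=o(\sqrt n), \tag{2.5}
$$

*then $E\|\hat\theta_n-m\|^2\to0$.*

**Proof of (ii).** Any fixed network, padded with zero weights, belongs to $\Theta_n$ for all large $n$. As $m\in\Theta$, the first term on the right of (2.4) tends to zero. The second does so by (2.5), and the third by dominated convergence. ♦

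### 2.3 Proof of Theorem 1.3

The tail bounds (1.1) imply (A3). By (1.2), $q_n\Delta_n\le n$ for large $n$, and then

$$
\Delta_n^2\log(nq_n\Delta_n)\le2\Delta_n^2\log n=o(\sqrt n).
$$

So (2.5) holds. Theorem 2.2(ii) and Markov's inequality give the assertion. ♦

### 2.4 Remark: Growth of the Network

Take $\Delta_n=n^\kappa$ with $0<\kappa<\frac14$, and let $q_n\to\infty$. Condition (1.2) requires

$$
q_n=o\big(n^{\min(1/2-2\kappa,\;a\kappa)}/\log n\big),
$$

whereas (2.5) requires only $\log q_n=o(n^{1/2-2\kappa})$. The tail exponent $a$ no longer appears, and the network may have more neurons than there are observations.

## 3 A Technical Result

### 3.1 Lemma: A Maximal Inequality for Mixing Processes

*Let $(Y_t)$ be strictly stationary, and let $F$ be a nonempty set of at most $N$ measurable functions with values in $[-1,1]$. For all integers $n,k\ge1$,*

$$
E\max_{f\in F}|\nu_nf|\le\sqrt{\frac{8k\log(2N)}n}+4N\alpha(k).
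$$

**Proof.** Write $f(Y_t)-Pf=D_t(f)+R_t(f)$, where

$$
D_t(f)=f(Y_t)-E\big(f(Y_t)\mid\mathcal F_{t-k}\big),\qquad R_t(f)=E\big(f(Y_t)\mid\mathcal F_{t-k}\big)-Pf.
$$

a) The variable $R_t(f)$ has mean zero, and $A=\{R_t(f)>0\}$ belongs to $\mathcal F_{t-k}$. Therefore

$$
E|R_t(f)|=2\operatorname{Cov}\big(1_A,f(Y_t)\big)=2\int_{-1}^1\operatorname{Cov}\big(1_A,1_{\{f(Y_t)>u\}}\big)\,du\le4\alpha(k).
$$

Summing over $f$ and averaging over $t$ gives $E\max_f\big|\frac1n\sum_{t=1}^nR_t(f)\big|\le4N\alpha(k)$.

b) For $|x|\le2$ and real $\lambda$, convexity gives $e^{\lambda x}\le\cosh2\lambda+\frac x2\sinh2\lambda$. Since $|D_t(f)|\le2$ and $E(D_t(f)\mid\mathcal F_{t-k})=0$,

$$
E\big(e^{\lambda D_t(f)}\mid\mathcal F_{t-k}\big)\le\cosh2\lambda\le e^{2\lambda^2}.
$$

Let $I$ be the set of $t\in\{1,\dots,n\}$ in one residue class modulo $k$, and put $M_I(f)=\sum_{t\in I}D_t(f)$. The terms of this sum that precede $D_t(f)$ are $\mathcal F_{t-k}$-measurable. Conditioning successively, starting from the last term, yields $Ee^{\lambda M_I(f)}\le e^{2\lambda^2\#I}$. For $\lambda>0$, Jensen's inequality now gives

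$$
E\max_f|M_I(f)|\le\frac1\lambda\log\sum_{f\in F}E\big(e^{\lambda M_I(f)}+e^{-\lambda M_I(f)}\big)\le\frac{\log(2N)}\lambda+2\lambda\,\#I.
$$

Sum over the $k$ classes and take $\lambda^2=k\log(2N)/(2n)$:

$$
E\max_f\Big|\sum_{t=1}^nD_t(f)\Big|\le\frac{k\log(2N)}\lambda+2\lambda n=\sqrt{8nk\log(2N)}.
$$

Divide by $n$ and add the bound from a). ♦

## 4 Financial Application

Let $m_2(z)=E(S_t^2\mid Z_{t-1}=z)$, so that the conditional variance is $\sigma^2=m_2-m^2$. Section 1.4.3 of the thesis estimates it by a difference of network fits. Let $\hat\theta_{n,2}\in\Theta_n$ be the least squares fit to the data $(S_t^2,Z_{t-1})$, and put $\tilde\sigma_n^2=\hat\theta_{n,2}-\hat\theta_n^2$.

### 4.1 Corollary: Consistency of the Volatility Estimate

*Assume (A1)–(A3), (2.5), $ES_1^4<\infty$ and $m,m_2\in\Theta$. Then $E\int|\tilde\sigma_n^2-\sigma^2|\,d\mu\to0$.*

**Proof.** The process $(S_t^2,Z_{t-1})$ inherits (A1), so Theorem 2.2(ii) applies to both fits. By the Cauchy–Schwarz inequality,

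$$
\int|\tilde\sigma_n^2-\sigma^2|\,d\mu\le\|\hat\theta_{n,2}-m_2\|+\|\hat\theta_n-m\|^2+2\|m\|\,\|\hat\theta_n-m\|,
$$

and each term has expectation tending to zero. ♦

## Conclusion

Diagne's theorem follows in full from the three inequalities (2.1)–(2.3) and Lemma 3.1. For stationary, exponentially α-mixing data and a bounded Lipschitz activation function, the same argument proves more. Absolute continuity can be dropped, the tail bounds can be replaced by the moments (A3), and the growth condition can be relaxed to (2.5). The reduction to two neurons depends on the quadratic loss, so nothing is claimed about the quantile estimates in Chapter 3 of the thesis.

## References

- Agarwal, A. and Duchi, J. C. [2013]. The generalization ability of online algorithms for dependent data. *IEEE Trans. Inform. Theory* 59, 573–587.
- Azuma, K. [1967]. Weighted sums of certain dependent random variables. *Tôhoku Math. J.* 19, 357–367.
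- Bartlett, P. L. [1998]. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. *IEEE Trans. Inform. Theory* 44, 525–536.
- Brown, C. [2024]. Statistical properties of deep neural networks with dependent data. arXiv:2410.11113.
- Diagne, M. [2002]. *Financial Risk Management and Portfolio Optimization Using Artificial Neural Networks and Extreme Value Theory.* PhD thesis, University of Kaiserslautern.
- Franke, J. and Diagne, M. [2006]. Estimating market risk with neural networks. *Statistics & Decisions* 24, 233–253.
- Greenshtein, E. and Ritov, Y. [2004]. Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli* 10, 971–988.
- Hoeffding, W. [1963]. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.
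- Ibragimov, I. A. [1962]. Some limit theorems for stationary processes. *Theory Probab. Appl.* 7, 349–382.
- Jiang, W. [2009]. On uniform deviations of general empirical risks with unboundedness, dependence, and high dimensionality. *J. Mach. Learn. Res.* 10, 977–996.
- Lugosi, G. and Zeger, K. [1995]. Nonparametric estimation via empirical risk minimization. *IEEE Trans. Inform. Theory* 41, 677–687.
- Merlevède, F., Peligrad, M. and Rio, E. [2009]. Bernstein inequality and moderate deviations under strong mixing conditions. *High Dimensional Probability V*, 273–292. arXiv:1202.4777.
- White, H. [1990]. Connectionist nonparametric regression: multilayer feedforward networks can learn arbitrary mappings. *Neural Networks* 3, 535–549.
- White, H. and Wooldridge, J. M. [1991]. Some results on sieve estimation with dependent observations. In *Nonparametric and Semiparametric Methods in Econometrics and Statistics*, Cambridge University Press, 459–493.
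- Wu, K. [2026]. Prediction inference of time series with standard ReLU deep neural networks. arXiv:2608.15362.
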